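\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_p}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Superquantiles by Counting: A Short Proof of the Consistency\\
of Superquantile Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laguel, Pillutla, Malick, and Harchaoui proved that minimizing the empirical
superquantile (or conditional value-at-risk) of a bounded Lipschitz loss over a
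totally bounded class of predictors is almost surely consistent. In this note, we
derive their theorem directly from the definition of the superquantile. The proof
rests on a counting identity: after a small random change of level, the tail
integral of the empirical quantiles is exactly an average of independent
variables. The only limit theorem needed is the ordinary strong law of large
numbers, applied to two averages per predictor. We compare the argument with
earlier ones, and we show that the same identity handles unbounded losses and
gives a finite-sample bound.
\end{abstract}

\section{Introduction}

\subsection{Consistency Proofs: Old and New}

The superquantile of a loss is its average over a given fraction of the worst
outcomes. It is a standard criterion in risk-averse optimization and is now also
used to train prediction models: we refer to \cite{RU} for its variational
formula, to \cite{AT} for its equivalent definitions, and to \cite{LPMH} for its
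uses in machine learning. Training replaces the data distribution by a sample, so
one has to check that the trained model is asymptotically optimal for the
distribution itself. This is the content of \cite[Theorem~1]{LPMH}.

The obstacle is that the empirical superquantile is not a sample mean: whether a
data point belongs to the tail depends on all the other points. It is usually
overcome in one of two ways: (a) writing the superquantile as a minimum over a
threshold, and proving a law of large numbers that is uniform in this threshold
\cite{LPS,LPMH,BR}; or (b) proving that the whole empirical distribution of the
loss converges, and transferring this convergence to the superquantile
\cite{Delbaen,PB,LHLA}. For strong laws covering larger classes of functionals,
see \cite{vanZwet,Shapiro}.

In this note, we need neither step. As in the concentration analysis of Wang,
Kallus, and Sun \cite[Appendix~C]{WKS}, which is the closest work to ours, we
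generate the losses from uniform variables and sum those whose uniform variable
exceeds the level $p$. This sum is itself an empirical tail integral, at a random
level $p_n$ which is a plain frequency. Moving the level from $p_n$ back to $p$
costs at most a constant times $|p_n-p|$, and no estimate on empirical quantiles
or distribution functions is required. The note is organized as follows.
\begin{itemize}
\item We state the theorem in Section~\ref{sec:statement} and prove it in full in
Section~\ref{sec:proof}.
\item We explain in Section~\ref{sec:comparison} which ideas are borrowed, and
which steps of the earlier proofs disappear.
\item We record in Section~\ref{sec:more} two by-products, which play no role in
the proof of the theorem.
\end{itemize}

\subsection{Quantiles and Superquantiles: Review and Notation}

For a real random variable $U$ and $s\in(0,1)$, the quantile $Q_s(U)$ is the
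smallest $t$ such that $\PP(U\le t)\ge s$. It is non-decreasing in $s$. The
superquantile at level $p\in(0,1)$ is defined, as in \cite{LPMH}, by
\begin{equation}\label{eq:def}
\Sp(U)=\frac{1}{1-p}\int_p^1 Q_s(U)\dd s .
\end{equation}
We use three immediate consequences of the definition of quantiles.
\begin{itemize}
\item[(Q1)] If $U$ is drawn uniformly from a list of $n$ numbers, repetitions
allowed, then $Q_s(U)$ is the $k$-th entry of the increasingly sorted list for
$(k-1)/n<s\le k/n$.
\item[(Q2)] If $V$ is uniform on $(0,1)$, then $Q_V(U)$ has the law of $U$.
Indeed, $Q_V(U)\le t$ if and only if $V\le\PP(U\le t)$.
\item[(Q3)] If $U\le U'+c$ for a constant $c$, then $Q_s(U)\le Q_s(U')+c$.
Indeed, $\PP(U\le Q_s(U')+c)\ge\PP(U'\le Q_s(U'))\ge s$.
\end{itemize}

\section{Consistency of Superquantile Learning}

\subsection{Setting and Statement}\label{sec:statement}

The data $(x_i,y_i)_{i\ge1}$ are i.i.d.\ with law $P$ on a measurable space
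$X\times Y$, and $P_n$ is the empirical measure of the first $n$ points. A
parameter $w\in W$ gives predictions $\varphi(w,x)$ in a normed space $Z$, which
are scored by a loss $\ell\colon Y\times Z\to\RR$. We set
\[
L_w(x,y)=\ell(y,\varphi(w,x))
\qquad\text{and}\qquad
\dist_\varphi(w,w')=\sup_{x\in X}\|\varphi(w,x)-\varphi(w',x)\| .
\]
We denote by $S^p(w)$ and $S^p_n(w)$ the superquantile $\Sp(L_w)$ computed under
$P$ and under $P_n$, respectively.

\begin{assumption}[Finite covers]\label{as:cover}
For every $\varepsilon>0$, the set $W$ has a finite $\varepsilon$-cover, that is,
a finite subset whose closed $\dist_\varphi$-balls of radius $\varepsilon$ cover
$W$. We write $N(\varepsilon)$ for the least cardinality of such a subset.
\end{assumption}

\begin{assumption}[Bounded Lipschitz loss]\label{as:loss}
There are constants $B,M>0$ such that
\begin{itemize}
\item for each $w\in W$, the function $L_w$ is measurable, and $0\le L_w\le B$
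holds $P$-almost surely;
\item $|\ell(y,z)-\ell(y,z')|\le M\|z-z'\|$ for all $y\in Y$ and $z,z'\in Z$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite[Theorem~1]{LPMH}, minus three that we do not
use: that $W$ is a bounded subset of $\RR^d$, that the loss is continuous in $w$,
and that the $\sigma$-algebra on $X\times Y$ is complete.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:cover} and~\ref{as:loss}, for each $p\in(0,1)$ there is
an event of probability one on which
\[
\Delta_n:=\sup_{w\in W}|S^p_n(w)-S^p(w)|\longrightarrow0 .
\]
On this event, $S^p(w_n^\star)\to S^p(w^\star)$ for every choice of minimizers
$w^\star\in\argmin_W S^p$ and $w_n^\star\in\argmin_W S^p_n$.
\end{thm}

\subsection{Proof by Counting}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat a single parameter, and then use the covers.

\medskip
\textit{Claim: for each fixed $w\in W$, we have $S^p_n(w)\to S^p(w)$ almost
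surely.}

Let $q\colon(0,1)\to[0,B]$ be the quantile function of $L_w$ under $P$. The claim
depends only on the law of the sequence of losses $(L_w(x_i,y_i))_{i\ge1}$. By
(Q2), we may therefore take these losses to be $q(V_1),q(V_2),\dots$, where the
$V_i$ are independent and uniform on $(0,1)$. Let $q_n$ be the empirical quantile
function of the first $n$ losses, and consider the two averages
\[
p_n=\frac1n\sum_{i=1}^n\ind{V_i\le p}
\qquad\text{and}\qquad
A_n=\frac1n\sum_{i=1}^n q(V_i)\ind{V_i>p}.
\]
Since $q$ is non-decreasing, sorting $V_1,\dots,V_n$ also sorts the losses, and
those with $V_i>p$ land in positions $np_n+1,\dots,n$. Hence
$A_n=\int_{p_n}^1q_n(s)\dd s$ by (Q1). With the usual sign convention when
$p_n<p$, the definition~\eqref{eq:def} thus reads
\begin{equation}\label{eq:count}
(1-p)\,S^p_n(w)=A_n+\int_p^{p_n}q_n(s)\dd s .
\end{equation}
The last integral is at most $B|p_n-p|$ in absolute value. By the strong law of
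large numbers, almost surely $p_n\to p$ and
$A_n\to\int_p^1q(s)\dd s=(1-p)S^p(w)$. The claim follows.

\medskip
We return to the original data. The bound
$|L_w-L_{w'}|\le M\dist_\varphi(w,w')$ holds everywhere on $X\times Y$, so $S^p$
and $S^p_n$ are $M$-Lipschitz for $\dist_\varphi$, by (Q3) and~\eqref{eq:def}.
For each $k\ge1$, fix a finite $(1/k)$-cover $T_k$. Then
\begin{equation}\label{eq:cover}
\Delta_n\le\max_{w\in T_k}|S^p_n(w)-S^p(w)|+\frac{2M}{k}.
\end{equation}
With probability one, the convergence in the claim holds at every point of the
countable set $\bigcup_kT_k$. On this event, \eqref{eq:cover} gives
$\limsup_n\Delta_n\le2M/k$ for all $k$, that is, $\Delta_n\to0$. Finally,
\[
0\le S^p(w_n^\star)-S^p(w^\star)
\le S^p_n(w_n^\star)-S^p_n(w^\star)+2\Delta_n\le2\Delta_n\longrightarrow0 .
\qedhere
\]
\end{proof}

The uniform variables serve only to prove the claim, one parameter at a time, so
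no coupling between different parameters is involved. The final event is
measurable, because it concerns countably many $w$ and each $S^p_n(w)$ is a fixed
linear combination of the sorted losses. We never need $\Delta_n$ or $w_n^\star$
to be measurable. Atoms and gaps in the loss distribution require no separate
treatment either, as the next example illustrates.

\begin{example}[A quantile that does not converge]\label{ex:coin}
Let $p=1/2$, and let the loss be $0$ or $1$ with equal probabilities. Then $p_n$
is the observed proportion of zeros and $q_n(s)=\ind{s>p_n}$. A simple symmetric
random walk changes sign infinitely often, so the empirical median $q_n(1/2)$
almost surely has no limit. This does not affect~\eqref{eq:count}, which becomes
$\frac12S^p_n(w)=(1-p_n)-\max\{\frac12-p_n,0\}$ and gives $S^p_n(w)\to1=S^p(w)$.
\qed
\end{example}

\subsection{Comparison to Other Proofs}\label{sec:comparison}

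Passing from pointwise to uniform convergence by a Lipschitz bound and a cover is
classical (see, e.g., \cite{Andrews}), and the last line of our proof is the
standard one, also used in \cite{LPMH}. The simplification lies in the treatment
of the superquantile, which is reduced to the identity~\eqref{eq:count}.

\paragraph{Proofs by the variational formula.}
The proof in \cite[Appendix~A]{LPMH} starts from the theorem of Rockafellar and
Uryasev \cite{RU},
\[
\Sp(U)=\min_{\eta\in\RR}\Big\{\eta+\frac1{1-p}\EE[\max(U-\eta,0)]\Big\}.
\]
It restricts $\eta$ to $[0,B]$, establishes a Lipschitz bound in $(w,\eta)$, and
covers $W\times[0,B]$. It then applies Hoeffding's inequality and the
Borel--Cantelli lemma, and checks that the suprema are measurable. For a related
consistency statement, Besbes and Rieger \cite[Appendix~B.1]{BR} use the strong
law instead of a concentration inequality, as we do, but they keep the
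variational formula and a uniform law over pairs. Lee, Park, and Shin \cite{LPS}
control the pairs by Rademacher averages and contraction. In our proof the
formula is not used, and every step involving $\eta$ disappears.

\paragraph{Proofs by convergence of distributions.}
Acerbi and Tasche \cite[Proposition~4.1]{AT} deduce a version of our claim from
van Zwet's strong law for linear functions of order statistics \cite{vanZwet}.
They also sketch a direct argument, note that it runs into the non-convergence
seen in Example~\ref{ex:coin}, and indicate a repair by the Glivenko--Cantelli
theorem. Delbaen \cite{Delbaen} goes through weak convergence of the empirical
laws, almost everywhere convergence of their quantile functions, and uniform
integrability. The shortest argument of this type that we know uses the
Wasserstein bound (see \cite{PB})
\[
(1-p)\,|S^p_n(w)-S^p(w)|\le\int_0^1|q_n(s)-q(s)|\dd s
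=\int_0^B|F_n(t)-F(t)|\dd t ,
\]
where $F_n$ and $F$ are the empirical and true distribution functions of the
loss. One must prove this equality, and then show that $F_n$ converges to $F$.
The latter takes the strong law at infinitely many thresholds, followed by a
second limiting argument; quoting the Glivenko--Cantelli theorem moves this work
into the citation. Identity~\eqref{eq:count} replaces both steps by sorting, and
uses two averages.

\paragraph{Proofs by uniform variables.}
Wang, Kallus, and Sun \cite[Appendix~C]{WKS} prove a deviation bound for the
lower tail of a single bounded variable. The representation $q(V_i)$ and the
analogue of $A_n$ are already in their proof. To compare this average with the
empirical superquantile, they prove that a uniform order statistic is close to
the level, and then bound the contribution of the strips on either side of the
level by further applications of Bernstein's inequality. By measuring the
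discrepancy in ranks, identity~\eqref{eq:count} replaces these two probabilistic
estimates by the deterministic bound $B|p_n-p|$. Counting the observations beyond
a population quantile is itself an old device in the study of trimmed means; see
Stigler \cite{Stigler}. Our contribution is to observe that, in the
form~\eqref{eq:count}, it is all that Theorem~\ref{thm:main} needs beyond the
usual argument for expectations.

\section{Two By-products of the Counting Identity}\label{sec:more}

The proof uses the bound on $q_n$ only near the level $p$, and there an
integrable loss provides a bound automatically.

\begin{cor}[Unbounded losses]
Theorem~\ref{thm:main} remains true if the condition $0\le L_w\le B$ is replaced
by $\EE_P|L_w|<\infty$ for each $w\in W$.
\end{cor}

\begin{proof}
The strong law still applies to $A_n$, so we only have to check that the integral
in~\eqref{eq:count} tends to zero. Since $q_n$ is non-decreasing, we have
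$|q_n|\ge|q_n(s)|$ on at least one of the intervals $(0,s)$ and $(s,1)$. Thus
\[
\min\{s,1-s\}\,|q_n(s)|\le\int_0^1|q_n(r)|\dd r=\frac1n\sum_{i=1}^n|q(V_i)| .
\]
Almost surely, the right-hand side tends to $\EE_P|L_w|$ and $p_n\to p\in(0,1)$.
For large $n$, the function $q_n$ is then bounded between $p$ and $p_n$,
uniformly in $n$, and the integral tends to zero.
\end{proof}

The proof in \cite{LPMH} produces an exponential bound along the way. Such a
bound also follows from~\eqref{eq:count}, again without a grid of thresholds. For
a single parameter, bounds of this kind are known; see \cite{Brown,WG,WKS}. We
use Bernstein's inequality \cite[Theorem~2.8.4]{Vershynin}: if $\bar\xi_n$ is the
average of $n$ i.i.d.\ variables with values in $[0,B]$ and variance at most
$\sigma^2$, then
\begin{equation}\label{eq:bernstein}
\PP\big(|\bar\xi_n-\EE\bar\xi_n|>r\big)
\le2\exp\Big(-\frac{nr^2}{2\sigma^2+2Br/3}\Big)\qquad\text{for all }r>0 .
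\end{equation}

\begin{cor}[Finite-sample bound]
Under Assumptions~\ref{as:cover} and~\ref{as:loss}, let $p\in(0,1)$, $n\ge1$, and
$\varepsilon,t>0$. Then $\Delta_n\le t+2M\varepsilon$ outside an event of
probability at most\footnote{The exponent has to depend on $p$: a loss equal to
$B$ with probability $1-p$, and to $0$ otherwise, has superquantile $B$, while
its empirical superquantile is $0$ with probability $p^n$. The exponent displayed
in \cite[Appendix~A]{LPMH} omits this dependence, which is harmless for the
theorem proved there.}
\[
4N(\varepsilon)\exp\Big(-\frac{3n(1-p)t^2}{8B^2}\Big).
\]
\end{cor}

\begin{proof}
Fix $w$. The integral in~\eqref{eq:count} lies between $0$ and $B(p_n-p)$, so
$(1-p)S^p_n(w)$ lies between $A_n$ and
\[
A_n+B(p_n-p)=B(1-p)-\frac1n\sum_{i=1}^n\big(B-q(V_i)\big)\ind{V_i>p}.
\]
Both have expectation $(1-p)S^p(w)$. The summands $q(V_i)\ind{V_i>p}$ and
$(B-q(V_i))\ind{V_i>p}$ lie in $[0,B]$ and have second moment at most $B^2(1-p)$.
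For $t\le B$, two applications of~\eqref{eq:bernstein} with $r=(1-p)t$ give
\[
\PP\big(|S^p_n(w)-S^p(w)|>t\big)
\le4\exp\Big(-\frac{n(1-p)t^2}{2B^2+2Bt/3}\Big)
\le4\exp\Big(-\frac{3n(1-p)t^2}{8B^2}\Big).
\]
For $t>B$ this probability is zero. We conclude by a union bound over a smallest
$\varepsilon$-cover, and by~\eqref{eq:cover} with $\varepsilon$ in place of
$1/k$.
\end{proof}

\section{Conclusion}

We have proved the consistency theorem of \cite{LPMH}, including its uniform
convergence step and under fewer hypotheses, from the definition of the
superquantile and the strong law of large numbers. The one step specific to the
superquantile is the identity~\eqref{eq:count}, obtained by sorting the sample.
The rest is the argument used for ordinary empirical risk minimization.

\end{document}
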